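\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dsep}{\mathrel{\perp\!\!\!\perp_d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the graphical conditions for parallel trends\\ in difference-in-differences studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DID) rests on the parallel trends assumption, which investigators would like to judge from a causal diagram. Renson, Dukes and Shahn showed that parallel trends is equivalent to additive homogeneous confounding and that, under linear faithfulness, it (i) excludes an effect of the pre-treatment outcome on treatment when there is unmeasured confounding, (ii) forces the two outcomes to share minimally sufficient sets, and (iii) cannot hold both with and without a linear effect of the first outcome on the second. We give a short, self-contained proof. As in the original proof, parallel trends is required of every selection mechanism based on the confounders. For deterministic mechanisms this requirement is already the definition of the conditional mean restriction to be proved, and one conditioning step then yields both (i) and (ii). Statement (iii) needs only the actual mechanism. We show by example that (i), (ii) and the equivalence need more.
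\end{abstract}

\section{Introduction}
Difference-in-differences (DID) tolerates unmeasured confounding provided that, without treatment, the mean outcome would have changed by the same amount in the treated and untreated groups. This assumption of parallel trends depends on the scale of the outcome. A causal diagram does not, so it is not obvious that a diagram can say anything about it.

\citet{renson} showed that it can. They characterized parallel trends by the constancy over time of the additive association between confounders and untreated outcomes. Under linear faithfulness they then obtained three conditions on the diagram, concerning (i) an arrow from the pre-treatment outcome to treatment, (ii) the sufficient adjustment sets of the two outcomes, and (iii) an arrow between the outcomes. Their argument uses an imported lemma, a second version of that lemma for propensity scores, an analysis of colliders, and a separate derivation for each condition.

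In this paper we prove these results from the definition of conditional expectation and the causal Markov assumption. Any subgroup defined by the confounders could have been the treated group. Parallel trends therefore says that all such subgroups have the same mean trend, which is the characterization. It follows that a set of confounders is sufficient for both outcomes or for neither. This is (ii), and (i) is the special case in which the set consists of the pre-treatment outcome. Condition (iii) follows by subtracting two covariances.

Section 2 describes the earlier proofs, Section 3 gives the definitions and states the theorem, and Section 4 proves it. Section 5 interprets the argument for Medicaid expansion, and Section 6 discusses its limits.

\section{Previous literature}
The conclusions proved here are due to \citet{renson}, who build on the necessary and sufficient condition of \citet[Theorem 3.1]{ghanem}. The shortest earlier proof of that condition that we know is in the July 2026 version of the latter paper. It designs a selection mechanism from the sign of the conditional mean trend, and multiplies it by an independent coin flip to keep both groups nonempty. It then uses a regularity condition with two cases, iterated expectations, and two auxiliary lemmas. The strategy recurs in the supplement to \citet{pretrends}. In effect it repeats the textbook proof that conditional expectations are unique, a fact already presupposed by the statement. We need no designed mechanism, coin flip, case distinction or auxiliary lemma for this step.

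For the graphical conclusions, \citet{renson} adapt the sign argument using properties of the propensity score. They construct a common sufficient set by merging two minimally sufficient sets and replacing colliders. We use instead the classical fact that the parents of treatment suffice for adjustment \citep[Section 3.2]{pearl}. Our transfer of sufficiency from one outcome to the other condenses their Appendix C. What we add is that this step also contains their first condition, and that their third condition does not depend on the characterization at all.

Treating the change in outcome as a variable in its own right is a familiar device; see \citet{weber}, \citet{kim} and \citet{rodrigues}, who also discuss versions of (i). For linear models, \citet{kim} identify the cancellation behind (iii). The reading of parallel trends as equal confounding at the two times, which we use for (iii), appears in \citet{sofer} and, in covariance form, in \citet{renson}.

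\section{Methods}
\subsection{Difference-in-differences}
A binary treatment $A$, with $0<\Pr(A=1)<1$, is given between times $0$ and $1$. The untreated potential outcomes $Y_0^0$ and $Y_1^0$ are integrable, and there is no anticipation, so $Y_0^0=Y_0$. Equalities between random variables hold almost surely. Write
\[
D=Y_1^0-Y_0^0-\E(Y_1^0-Y_0^0)
\]
for the centered untreated trend.

\begin{definition}[Parallel trends]
Parallel trends holds for a binary variable $A'$ if $\E(D\mid A')=0$.
\end{definition}

\subsection{Causal diagrams}
We use the single world intervention graph (SWIG) for the intervention $a=0$ \citep{richardson}, with the fixed node omitted. This is a finite directed acyclic graph containing $A$, $Y_0$ and $Y_1^0$, in which $A$ has no children. The parents of a node $V$ are $pa(V)$, and $\dsep$ denotes d-separation. We make the causal Markov assumption: given its parents, each node is independent of its non-descendants. Equivalently, d-separation implies conditional independence \citep{pearl}. For a partially directed SWIG, the results apply to each directed SWIG that it represents.

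\subsection{Linear faithfulness}
\begin{assumption}[Linear faithfulness]\label{asn:f}
For distinct nodes $V,V'$ and a set $S$ of other nodes, $\Cov(V,V'\mid S)=0$ implies $V\dsep V'\mid S$.
\end{assumption}
We impose this only where stated, and only on the distribution with the actual treatment $A$.

\subsection{Sufficient sets and minimally sufficient sets}
An adjustment set is a set of nodes other than $A$ and $Y_1^0$; it may contain $Y_0$. Such a set $S$ is \emph{sufficient} for $Y_t$ if $\E(Y_t^0\mid A,S)=\E(Y_t^0\mid S)$, and \emph{minimally sufficient} if, in addition, no proper subset is sufficient. A \emph{common} sufficient set is sufficient for both outcomes. Under Assumption \ref{asn:f}, if $Y_t^0\notin S$, then
\begin{equation}\label{eq:bridge}
S\text{ is sufficient for }Y_t\iff A\dsep Y_t^0\mid S.
\end{equation}
The Markov assumption gives the implication from right to left. In the other direction, sufficiency gives $\E(AY_t^0\mid S)=\E\{A\,\E(Y_t^0\mid A,S)\mid S\}=\E(A\mid S)\E(Y_t^0\mid S)$, so the conditional covariance is zero.

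\subsection{Data-generating model}
The theorem holds for any SWIG as above. The leading case in \citet{renson} has unmeasured variables $U_1,\dots,U_4$, an arbitrary law for $(U_1,U_2,U_3)$, independent errors, and
\begin{equation}\label{eq:model}
\begin{aligned}
Y_0&=f_{Y_0}(U_1,U_2,U_3,\varepsilon_{Y_0}), & U_4&=f_{U_4}(U_1,U_2,U_3,Y_0,\varepsilon_{U_4}),\\
A&=f_A(U_1,U_3,U_4,Y_0,\varepsilon_A), & Y_1^0&=f_{Y_1}(U_1,U_2,U_4,Y_0,\varepsilon_{Y_1}).
\end{aligned}
\end{equation}
A diagram does not specify how treatment depends on its causes, which motivates the following definition.

\begin{definition}[Selection on $M$]\label{def:sel}
A selection on $M$ is a binary variable $A'=g(M,\varepsilon)$ with $0<\Pr(A'=1)<1$, where $g$ is measurable and $\varepsilon$ is independent of $(M,Y_0^0,Y_1^0)$.
\end{definition}
Varying the selection varies the propensity score $\Pr(A'=1\mid M)$ while the law of $(M,Y_0^0,Y_1^0)$ stays fixed.

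\subsection{Prior results on parallel trends and confounding}
The following statement collects the results of Sections 4.1--4.4 and Proposition 1 of \citet{renson}.

\begin{theorem}[Renson, Dukes and Shahn]\label{thm}
A common sufficient set exists. Let $M$ be any such set.
\begin{enumerate}
\item[(a)] \emph{Additive homogeneous confounding.} Parallel trends holds for every selection on $M$ if and only if
\begin{equation}\label{eq:ahc}
\E(Y_1^0-Y_0^0\mid M)=\E(Y_1^0-Y_0^0),\qquad\text{that is,}\qquad \E(D\mid M)=0.
\end{equation}
In that case it also holds for $A$.
\item[(b)] \emph{Condition 1.} If $Y_0\to A$ and parallel trends holds for every selection on $pa(A)$, then $\E(Y_1^0\mid A,Y_0)=\E(Y_1^0\mid Y_0)$. Under Assumption \ref{asn:f}, there is then no unmeasured confounding: $A\dsep Y_1^0\mid Y_0$.
\item[(c)] \emph{Condition 2.} If parallel trends holds for every selection on $M$, the two outcomes have the same sufficient subsets of $M$ and the same minimally sufficient subsets of $M$. Under Assumption \ref{asn:f}, for each $S\subseteq M\setminus\{Y_0\}$, we then have $A\dsep Y_0\mid S$ if and only if $A\dsep Y_1^0\mid S$.
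\item[(d)] \emph{Condition 3.} Let two models differ only in that $Y_1^0=F$ in one and $Y_1^0=F+\alpha Y_0$ in the other, where $\alpha\neq0$. If Assumption \ref{asn:f} holds and $A$ is d-connected to $Y_0$, then parallel trends for $A$ fails in at least one of them.
\end{enumerate}
\end{theorem}

\begin{remark}[The quantifier over selections]
The lemmas of \citet{renson} are worded with the hypothesis ``parallel trends'' alone, but their proofs use the quantifier written above. The proof of their Lemma 2 assumes parallel trends for all propensity scores $\pi(M)$. Their Lemma 1, which underlies (b), is taken from Ghanem et al., whose theorem concerns all selection mechanisms. The quantifier cannot be omitted: Appendix \ref{app:ex} shows that (b), (c) and the necessity of \eqref{eq:ahc} are false if parallel trends is assumed for $A$ only, even under Assumption \ref{asn:f}.
\end{remark}

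\section{Results}
Subsections \ref{sec:pre}--\ref{sec:c3} prove Theorem \ref{thm}. Subsection \ref{sec:sum} applies it to model \eqref{eq:model}.

\subsection{Preliminaries: parallel trends and sufficient adjustment sets}\label{sec:pre}
\begin{lemma}[Existence]\label{lem:exist}
Every adjustment set $M\supseteq pa(A)$ is a common sufficient set.
\end{lemma}
\begin{proof}
Since $A$ has no children, the Markov assumption makes its conditional law given all other nodes a function of $pa(A)$, hence of $M$. So $A$ is independent of $(Y_0^0,Y_1^0)$ given $M$.
\end{proof}

\begin{lemma}[Both or neither]\label{lem:main}
Let $M$ be a common sufficient set. Parallel trends holds for every selection on $M$ if and only if $\E(D\mid M)=0$. In that case it holds for $A$, and each $S\subseteq M$ is sufficient for both outcomes or for neither.
\end{lemma}
\begin{proof}
Assume parallel trends for every selection on $M$, and let $B$ be an event determined by $M$. If $0<\Pr(B)<1$, then $\one_B$ is a selection on $M$, so $\E(D\one_B)=0$. If $\Pr(B)$ is $0$ or $1$, the same holds because $\E(D)=0$. That $\E(D\one_B)=0$ for every such $B$ is the definition of $\E(D\mid M)=0$.

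Conversely, assume $\E(D\mid M)=0$, and let $A'$ be $A$ or a selection on $M$. Then $\E(D\mid A',M)=\E(D\mid M)=0$, by the sufficiency of $M$ or the independence of $\varepsilon$, respectively. Iterated expectations give
\[
\E(D\mid A',S)=0=\E(D\mid S)\qquad\text{for every }S\subseteq M.
\]
With $S$ empty, this is parallel trends for $A'$. With $A'=A$, it gives
\begin{equation}\label{eq:key}
\E(Y_1^0\mid A,S)-\E(Y_1^0\mid S)=\E(Y_0^0\mid A,S)-\E(Y_0^0\mid S),
\end{equation}
and one side vanishes exactly when the other does.
\end{proof}
This proves the existence claim and part (a).

\subsection{Condition 1: An arrow from $Y_0$ to $A$}
Take $M=pa(A)$, which is a common sufficient set by Lemma \ref{lem:exist}. Its subset $\{Y_0\}$ is sufficient for $Y_0$, since $\E(Y_0\mid A,Y_0)=Y_0$. By Lemma \ref{lem:main} it is sufficient for $Y_1$. Under Assumption \ref{asn:f}, \eqref{eq:bridge} then gives $A\dsep Y_1^0\mid Y_0$. This proves (b).

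\subsection{Condition 2: Distinct sufficient sets for $Y_0$ and $Y_1$}
By Lemma \ref{lem:main}, the sufficient subsets of $M$ form the same family for the two outcomes. Their minimal members therefore agree, and \eqref{eq:bridge} gives the statement about d-separation. This proves (c).

The family is finite and contains $M$, so the outcomes share at least one minimally sufficient set. Moreover, any given adjustment set $S$ lies in a common sufficient set, namely $S\cup pa(A)$.

\subsection{Condition 3: An arrow from $Y_0$ to $Y_1^0$}\label{sec:c3}
Parallel trends for $A$ in both models would give
\[
\Cov(A,F-Y_0)=0=\Cov(A,F+\alpha Y_0-Y_0).
\]
Subtracting yields $\Cov(A,Y_0)=0$, contrary to Assumption \ref{asn:f}. This proves (d) and completes the proof of Theorem \ref{thm}. \qed

\medskip
\citet{renson} also replace $\alpha Y_0$ by a general integrable term $h(Y_0)$. If parallel trends holds in both models for every selection on $M=pa(A)$, subtracting the two instances of \eqref{eq:ahc} gives their conclusion $\E\{h(Y_0)\mid M\}=\E\{h(Y_0)\}$.

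\subsection{Summary of conditions}\label{sec:sum}
Using a computer enumeration of adjustment sets, \citet{renson} reduce model \eqref{eq:model} to a diagram with neither $U_3$ nor $U_4$. Lemma \ref{lem:main} lets us do this by hand. Delete the arrows $Y_0\to A$ and $Y_0\to Y_1^0$, and let $M$ consist of those $U_j$ that are present. Assume linear faithfulness, and parallel trends for every selection on $M$.

By the Markov assumption, $pa(Y_1^0)\subseteq M$ is sufficient for $Y_1$, and hence for $Y_0$. This set would leave $A\leftarrow U_3\to Y_0$ open, so $U_3$ is absent by \eqref{eq:bridge}. If there is no arrow $Y_0\to U_4$, then $Y_0$ has no children, and in the same way $pa(Y_0)$ is sufficient for both outcomes. This set would leave $A\leftarrow U_4\to Y_1^0$ open, so $U_4$ is absent. There remain $U_1$, which causes treatment and both outcomes, and $U_2$, which directly causes both outcomes but not treatment.

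The proviso about $Y_0\to U_4$ does not follow from the three conditions. If that arrow is kept and $U_3$ is deleted, a subset of $\{U_1,U_2,U_4\}$ d-separates $A$ from either outcome exactly when it contains $pa(A)=\{U_1,U_4\}$. The conditions are then met with $U_4$ present.

\section{Interpretation for Medicaid expansion}
In the application of \citet{renson}, $A$ indicates that a US state expanded Medicaid in 2014, the outcomes are uninsurance rates, and the main confounder $M$ is political climate. Suppose an analyst asserts parallel trends without committing to how climate determines expansion. The assertion then covers the possibility that exactly the states in some given range of climates expand. States in every such range must therefore have the same mean untreated trend, which is \eqref{eq:ahc}. If the 2013 uninsurance rate also entered the decision, the same reasoning would make adjustment for that rate sufficient by itself.

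\section{Discussion}
Additive homogeneous confounding restates parallel trends for deterministic selections, and the first two graphical conditions are both instances of identity \eqref{eq:key}. Linear faithfulness serves only to translate conclusions about means into conclusions about the diagram. Deterministic selections violate positivity, but Appendix \ref{app:local} shows that arbitrarily small changes to the actual propensity score can take their place.

Two limitations are shared with the original result. First, the hypothesis becomes stronger as $M$ grows: with $M=pa(A)$ it concerns only mechanisms that respect the diagram, whereas a larger $M$ admits others. Second, Condition 3 concerns an additive effect of $Y_0$. We have not addressed the conjecture of \citet{renson} that similar coincidences are required in fully nonparametric models.

\begin{appendices}

\section{Parallel trends for one mechanism is not enough}\label{app:ex}
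Neither appendix is used in the proof of Theorem \ref{thm}. It is known that parallel trends can hold through a coincidence of parameters \citep{kim,ghanem}. Here we check that linear faithfulness does not prevent this.

Let $U_3,U_4,\eta_0,\eta_1$ be independent. Each $U_j$ is uniform on $\{-1,1\}$, and each $\eta_t$ equals $2$ with probability $3/4$ and $-2$ otherwise, so that $\E(\eta_t)=1$. Put
\[
Y_0=\eta_0U_3,\qquad Y_1^0=\eta_1U_4,\qquad \Pr(A=1\mid U_3,U_4,\eta_0,\eta_1)=\frac12+\frac{U_3+U_4}{8}.
\]
The SWIG is the path $Y_0\leftarrow U_3\to A\leftarrow U_4\to Y_1^0$. For the common sufficient set $M=\{U_3,U_4\}$ we have $\E(D\mid M)=U_4-U_3$, so \eqref{eq:ahc} fails. Yet
\[
\E(AD)=\tfrac12\E(U_4-U_3)+\tfrac18\E(U_4^2-U_3^2)=0.
\]
Since $\E(D)=0$ and $A$ is binary, parallel trends holds for $A$.

To verify Assumption \ref{asn:f}, note that every node takes two values and that the joint mass function
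\[
\tfrac14\,p(y_0\mid u_3)\,p(a\mid u_3,u_4)\,p(y_1\mid u_4)
\]
is positive. Let $V$ and $V'$ be d-connected given a set $S$ of other nodes. On the segment joining them, $A$ belongs to $S$ if it is an interior node, and no other interior node belongs to $S$. Fix a value of $S$ and sum out the unconditioned nodes off the segment. What remains is a product of positive functions of single nodes and of one factor for each consecutive pair of unconditioned nodes on the segment. Viewed as a $2\times2$ matrix, each such factor is of one of three kinds.
\begin{enumerate}
\item Between an outcome and its parent, it has diagonal entries $3/4$ and off-diagonal entries $1/4$. Its determinant is $1/2$.
\item Between $U_3$ and $U_4$ given $A=a$, it is $\frac12+(2a-1)(u_3+u_4)/8$. Its determinant is $-1/16$.
\item Between $U_j$ and an endpoint $A$, it is proportional to $\frac12+(2a-1)(u_j+m)/8$, where the constant $m\in[-1,1]$ comes from fixing or averaging the other parent. Its rows, indexed by $u_j$, are distinct probability vectors, so it is nonsingular.
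\end{enumerate}
After summing over the interior nodes, the conditional probability table of $(V,V')$ is a product of these matrices and positive diagonal matrices, and is thus nonsingular. The covariance of two two-valued variables is a nonzero multiple of the determinant of their table. Hence $\Cov(V,V'\mid S)\neq0$, as required.

By \eqref{eq:bridge}, the only minimally sufficient subset of $M$ is $\{U_3\}$ for $Y_0$ and $\{U_4\}$ for $Y_1$. So the conclusion of Theorem \ref{thm}(c) fails.

For (b), discard the node $Y_0$ and let $U_3$ itself be the pre-treatment outcome. Removing a childless node changes no d-separation among the others, so Assumption \ref{asn:f} still holds. Again $\E(D\mid M)=U_4-U_3$, so parallel trends holds for $A$. The SWIG is now $Y_0\to A\leftarrow U_4\to Y_1^0$, which has both the arrow $Y_0\to A$ and unmeasured confounding.

\section{Small perturbations of the actual mechanism are enough}\label{app:local}
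Let $M$ be a common sufficient set and $\pi(M)=\Pr(A=1\mid M)$. Fix any $\lambda\in(0,1)$. For each event $B$ determined by $M$, let $A_B$ be a selection on $M$ with propensity score $(1-\lambda)\pi(M)+\lambda\one_B$. This score is within $\lambda$ of $\pi(M)$, and lies strictly between $0$ and $1$ wherever $\pi(M)$ does. Sufficiency gives $\E\{\pi(M)D\}=\E\{A\,\E(D\mid M)\}=\E(AD)$, so
\[
\E(A_BD)=(1-\lambda)\E(AD)+\lambda\E(D\one_B).
\]
If parallel trends holds for $A$ and for every $A_B$, then $\E(D\one_B)=0$ for every $B$, which is \eqref{eq:ahc}. Theorem \ref{thm} therefore remains true when parallel trends is assumed only for $A$ and these perturbations.

\end{appendices}
\end{document}
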